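# A Quadratic Barrier and a Sharp Non-Linearity Threshold for Estimating Transformed Sparse Signals from Partial Fourier Acquisitions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the model $\mathbf y=\mathbf A(\mathcal T(\mathbf x,\boldsymbol\theta))+\mathbf n$, in which a $k$-sparse $\mathbf x\in\mathbb C^n$ passes through a possibly non-linear map before it is sensed. Akçakaya and Tarokh showed that $O(k\log(n/k))$ Gaussian measurements suffice for a class of bi-Lipschitz maps, and left partial Fourier matrices and necessary conditions open. We show that the extension fails even for nearly isometric maps that are nearly as incoherent with the Fourier basis as the identity. For constant distortion and $k$ above a constant, the worst incoherent map in the class requires $\Theta(\min\{n,k^2\log n\})$ non-adaptive Fourier samples, or $\Theta(\min\{n,k^2\log n/\log k\})$ adaptive ones. The lower bounds hold without noise and with $\boldsymbol\theta$ known. The upper bounds allow Gaussian noise and unknown $\boldsymbol\theta$, above a distortion floor caused by the latter. For parameter-free incoherent maps of $\mathbb C^n$ with squared lower Lipschitz constant $\tau\le1$, and $k=o(n)$, the quadratic rates replace $O(k\log(n/k))$ when the permitted squared Lipschitz distance from the identity crosses $1+\tau$.**

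## I. Introduction

Suppose that $\mathbf x\in\mathbb C^n$ has at most $k$ non-zero coefficients and is observed through

$$\mathbf y=\mathbf A\big(\mathcal T(\mathbf x,\boldsymbol\theta)\big)+\mathbf n, \tag{1}$$

where $\mathbf A$ has $m$ rows, $\mathcal T$ is a known map, $\boldsymbol\theta$ is an unknown parameter vector and $\mathbf n$ is noise. Akçakaya and Tarokh [1] proposed this model for coil sensitivities and motion in magnetic resonance imaging (MRI). For Gaussian $\mathbf A$ they proved that $m=O(k\log(n/k))$ is enough for constant distortion, whether or not $\mathcal T$ is linear. An MRI scanner acquires Fourier coefficients, and [1] leaves open both the partial Fourier case and necessary conditions.

Fourier sampling needs some incoherence assumption, since $\mathcal T$ could undo the Fourier transform. For linear near-isometries, incoherence gives the Gaussian rate up to logarithmic factors [2]–[4]. The known lower bounds for that setting, such as [5], therefore concern logarithms. For non-linear maps, Blumensath [6] proved recovery when the linearizations have the restricted isometry property and the linearization error is small.

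General bounds for non-linear model classes take the form of a coherence multiplied by an entropy [7]–[9]. For sparse vectors this product is $k^2\log(n/k)$. In the linear case the extra factor $k$ is an artifact of the analysis [9], and a similar quadratic dependence for generative networks is raised as an open question in [8]. The lower bounds in [10], [11] place a code in the range of a Lipschitz map, but they are of the Gaussian order and do not separate Fourier from Gaussian sensing.

In this paper we show that the extra factor $k$ is unavoidable in the model of [1]. We construct maps that preserve all distances up to a factor $1\pm\delta$, and whose Fourier-domain Jacobians are entrywise within $\delta$ of the Fourier matrix itself. Even so, order $k^2$ samples are needed to do appreciably better than the zero estimate, for $k\le\sqrt n$. For larger $k$, only a constant undersampling factor is possible. We match these bounds up to constants, and find that adaptive sampling saves exactly a factor of order $\log k$ until the bounds saturate at $n$. We also determine how much non-linearity the Gaussian rate tolerates.

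Section II gives the model and the results. Section III contains the construction and the lower bound. Section IV describes the decoders and proves the achievability results. Section V concludes.

## II. Measurement Model and Main Results

### A. Partial Fourier Acquisitions

As in [1], $\mathcal T:\mathbb C^n\times\Theta\to\mathbb C^N$, where $N=nB$, $B$ is a constant and $\Theta$ is a bounded cube of constant dimension. We call $\mathcal T$ *parameter-free* if $\Theta$ is a single point. We normalize the signal energy to 1 and let

$$\Sigma_k=\{\mathbf x\in\mathbb C^n:\ \|\mathbf x\|_0\le k,\ \|\mathbf x\|_2=1\}.$$

Let $\mathbf F_n$ be the discrete Fourier matrix with unimodular entries, and let $\mathbf F=\sqrt B\,\mathbf I_B\otimes\mathbf F_n$. We write $\mathbf w[j]=(\mathbf F\mathbf w)_j$, so that $\frac1N\sum_j|\mathbf w[j]|^2=\|\mathbf w\|_2^2$. This matches the Gaussian normalization in [1].

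A *scheme* selects rows $j_1,\dots,j_m$, observes

$$y_t=\mathcal T(\mathbf x,\boldsymbol\theta)[j_t]+n_t,\qquad n_t\sim\mathcal N_C(0,\sigma^2)\ \text{i.i.d.},$$

and outputs any $\hat{\mathbf x}\in\mathbb C^n$. It knows $\mathcal T$, may be randomized, and has unlimited computation. An *adaptive* scheme may choose $j_t$ after seeing $y_1,\dots,y_{t-1}$, while a *non-adaptive* scheme may not.

Distortion $D$ is achieved with *asymptotic reliability* if $\mathbb P(\|\mathbf x-\hat{\mathbf x}\|_2^2\ge D)\to0$ as $n\to\infty$, uniformly over $\Sigma_k\times\Theta$. Logarithms are natural.

### B. Assumptions on $\mathcal T(\cdot,\cdot)$

The noise level $\sigma\ge0$ and all constants below are independent of $n$ and $k$. The first four properties are those of [1].

*Property 1:* $\mathcal T(a\mathbf x,\boldsymbol\theta)=a\mathcal T(\mathbf x,\boldsymbol\theta)$ for all $a\in\mathbb C$.

*Property 2:* $\|\mathcal T(\mathbf x,\boldsymbol\theta)-\mathcal T(\mathbf x',\boldsymbol\theta)\|_2^2\le B(1+\mu)\|\mathbf x-\mathbf x'\|_2^2$.

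*Property 3:* $\|\mathcal T(\mathbf x,\boldsymbol\theta)-\mathcal T(\mathbf x,\boldsymbol\theta')\|_2^2\le\eta\|\mathbf x\|_2^2$ whenever $\|\boldsymbol\theta-\boldsymbol\theta'\|_2^2\le\xi$, where $\xi>0$.

*Property 4:* $\|\mathcal T(\mathbf x,\boldsymbol\theta)-\mathcal T(\mathbf x',\boldsymbol\theta')\|_2^2\ge\tau\|\mathbf x-\mathbf x'\|_2^2$, where $\tau>0$.

A parameter-free map has Property 3 with $\eta=0$. The map $\mathbf F_n^*/\sqrt n$ has all four properties, yet each of its Fourier samples reads just one coordinate of $\mathbf x$. We exclude this trivial obstruction by requiring incoherence.

*Property 5:* $\|\mathbf F(\mathcal T(\mathbf x,\boldsymbol\theta)-\mathcal T(\mathbf x',\boldsymbol\theta))\|_\infty\le K\|\mathbf x-\mathbf x'\|_1$.

For a linear map this is the usual condition that the entries of $\mathbf F\mathcal T$ are bounded by $K$. The identity has $K=1$.

The last property, used only in Theorem 3, says that $\mathcal T$ is aligned with some incoherent linear model.

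*Property 6:* There are $\tau_0>0$ and matrices $\mathbf U_{\boldsymbol\theta}\in\mathbb C^{N\times n}$, with all entries of $\mathbf F\mathbf U_{\boldsymbol\theta}$ at most $K$ in modulus, such that $\mathbf u=\mathbf U_{\boldsymbol\theta}\mathbf x-\mathbf U_{\boldsymbol\theta'}\mathbf x'$ satisfies

$$\operatorname{Re}\,\mathbf u^*\big(\mathcal T(\mathbf x,\boldsymbol\theta)-\mathcal T(\mathbf x',\boldsymbol\theta')\big)\ge\tau_0\max\{\|\mathbf u\|_2^2,\|\mathbf x-\mathbf x'\|_2^2\}$$

for all $\mathbf x,\mathbf x'\in\Sigma_k$ and $\boldsymbol\theta,\boldsymbol\theta'\in\Theta$.

If $\mathcal T$ is linear in $\mathbf x$ and has Properties 4 and 5, then it has Property 6 with $\mathbf U_{\boldsymbol\theta}=\mathcal T(\cdot,\boldsymbol\theta)$ and $\tau_0=\min\{1,\tau\}$.

### C. Main Results

For the two types of scheme, define

$$m_\star=\begin{cases}\min\{n,\ k^2\log n\}&\text{(non-adaptive)},\\[2pt] \min\{n,\ k^2\log n/\log k\}&\text{(adaptive)}.\end{cases}$$

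**Theorem 1:** For every $\delta\in(0,1/2)$ there are $c,k_0,n_0>0$ such that the following holds for $n\ge n_0$, $k_0\le k\le n$, and either type of scheme. There is a parameter-free map $\mathcal T:\mathbb C^n\to\mathbb C^n$ with Property 1 such that:

(a) For all $\mathbf x,\mathbf x'$ there is a unitary $\mathbf W$, depending on $\mathbf x,\mathbf x'$, with $\mathbf W+\mathbf W^*\succeq0$ and
$$\|\mathcal T(\mathbf x)-\mathcal T(\mathbf x')-\mathbf W(\mathbf x-\mathbf x')\|_2\le\delta\|\mathbf x-\mathbf x'\|_2 .$$

(b) For all $\mathbf x,\mathbf x'$,
$$\|\mathbf F\big(\mathcal T(\mathbf x)-\mathcal T(\mathbf x')\big)-\mathbf F(\mathbf x-\mathbf x')\|_\infty\le\delta\|\mathbf x-\mathbf x'\|_1 .$$

(c) For every $\sigma\ge0$ and every scheme of the given type with at most $c\,m_\star$ samples, some $\mathbf x\in\Sigma_k$ has
$$\mathbb P\big(\|\mathbf x-\hat{\mathbf x}\|_2^2\ge1-\delta\big)\ge1-\delta .$$

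*Proof:* See Section III-C. ∎

By (a) and (b), this map has Properties 1–5 with $\tau=(1-\delta)^2$, $1+\mu=(1+\delta)^2$, $K=1+\delta$ and $\eta=0$. At a small positive noise level, [1] therefore gives small distortion from $O(k\log(n/k))$ Gaussian measurements. By (c), $c\,m_\star$ Fourier samples barely improve on $\hat{\mathbf x}=\mathbf 0$, whose distortion is 1.

Both lower bounds are tight.

**Theorem 2:** Let $\mathcal T$ have Properties 1–5, let $2\le k\le n$, and fix $D>\eta/\tau$. For each type of scheme, $O(m_\star)$ samples achieve distortion $D$ with asymptotic reliability.

*Proof:* See Section IV-B. ∎

For aligned maps, the number of measurements in [1] does carry over.

**Theorem 3:** Let $\mathcal T$ have Properties 1–3 and 6, let $k=o(n)$, and fix $D>4\eta/\tau_0^2$. Then $O(k\log(n/k))$ independent uniformly random rows achieve distortion $D$ with asymptotic reliability.

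*Proof:* See Section IV-C. ∎

Together the theorems locate the transition between the two behaviors.

**Corollary 4:** Fix $0<\tau\le1$, $\mu>0$, $K>1$, $\nu>0$ and $0<D<1$. Consider all parameter-free maps $\mathcal T:\mathbb C^n\to\mathbb C^n$ with Properties 1–5 and

$$\|\mathcal T(\mathbf x)-\mathcal T(\mathbf x')-(\mathbf x-\mathbf x')\|_2^2\le\nu\|\mathbf x-\mathbf x'\|_2^2\quad\text{for all }\mathbf x,\mathbf x'. \tag{2}$$

Let $k=o(n)$ exceed a sufficiently large constant. For either type of scheme, the number of samples needed for asymptotically reliable distortion $D$, in the worst case over these maps, is $O(k\log(n/k))$ if $\nu<1+\tau$ and $\Theta(m_\star)$ if $\nu>1+\tau$.

*Proof:* See Section IV-D. ∎

## III. Construction and Proof of the Lower Bound

In this section $B=1$. The map will send exponentially many sparse vectors $\mathbf a_i$ to vectors $\mathbf b_i$ whose spectra occupy only a small fraction of the frequencies. The main difficulty is to do this while keeping the map nearly isometric and incoherent on all of $\mathbb C^n$.

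### A. Rotation-Based Map

We rotate $\mathbf a_i$ into $\mathbf b_i$ along a slow logarithmic spiral. Such spirals are a classical source of near-isometries [12] and were used for extension problems in [13]. Here exponentially many spirals must coexist. We control them with a seminorm that allows only a bounded number to act at any point, and that has a small Lipschitz constant with respect to $\ell_1$.

**Lemma 5:** Let $\delta\in(0,1/2)$ and put

$$\beta=\delta/10,\qquad t_0=\tfrac12e^{-\pi/(2\beta)},\qquad s=\lceil t_0^{-2}\rceil,\qquad\gamma=\beta/(4s).$$

Let $\mathbf a_1,\mathbf b_1,\dots,\mathbf a_M,\mathbf b_M$ be unit vectors whose pairwise inner products have modulus at most $\gamma$, with $\mathbf a_i\perp\mathbf b_i$. Suppose that for some $\alpha>0$ each of these vectors $\mathbf v$ satisfies

$$\|\mathbf v\|_\infty\le\alpha,\qquad\|\mathbf F\mathbf v\|_\infty\le\gamma/\alpha .$$

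Then there is a map with Property 1 and parts (a) and (b) of Theorem 1 such that $\mathcal T(\mathbf a_i)=\mathbf b_i$ for all $i$.

*Proof:* Let $\mathbf V_i=[\mathbf a_i\ \mathbf b_i]$, and let $\mathbf V_S$ be the concatenation of the $\mathbf V_i$ for $i\in S$. If $|S|\le2s$, Gershgorin's theorem gives $\|\mathbf V_S^*\mathbf V_S-\mathbf I\|\le4s\gamma=\beta$, and so $\|\mathbf V_S\|\le\sqrt2$. The seminorm

$$\rho(\mathbf x)=\max_{|S|\le s}\|\mathbf V_S^*\mathbf x\|_2$$

therefore satisfies

$$\rho(\mathbf x)\le\sqrt2\|\mathbf x\|_2,\qquad\rho(\mathbf x)\le\sqrt{2s}\,\alpha\|\mathbf x\|_1,\qquad\|\mathbf V_S^*\mathbf x\|_2\le\sqrt2\rho(\mathbf x)\ \ (|S|\le2s). \tag{3}$$

Let $\psi(t)$ equal $0$ for $t\le t_0$, equal $\beta\log(t/t_0)$ for $t_0\le t\le1/2$, and equal $\pi/2$ for $t\ge1/2$. For a given $\mathbf x$ put $\mathbf z_i=\mathbf V_i^*\mathbf x$ and $\psi_i=\psi(\|\mathbf z_i\|_2/\rho(\mathbf x))$, with $\psi_i=0$ if $\rho(\mathbf x)=0$. Define

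$$\mathcal T(\mathbf x)=\mathbf x+\sum_i\mathbf V_i\big(\mathbf G(\psi_i)-\mathbf I\big)\mathbf z_i,\qquad \mathbf G(\psi)=\begin{pmatrix}\cos\psi&-\sin\psi\\ \sin\psi&\cos\psi\end{pmatrix}.$$

The angles are unchanged when $\mathbf x$ is multiplied by a non-zero scalar, which gives Property 1. Call $i$ *active* if $\psi_i>0$. Fewer than $s$ indices are active, since $s$ of them would give $\rho(\mathbf x)^2>st_0^2\rho(\mathbf x)^2\ge\rho(\mathbf x)^2$.

At $\mathbf x=\mathbf a_i$ we have $\mathbf z_i=(1,0)^T$ and $1\le\rho(\mathbf x)\le\sqrt2$, so $\psi_i=\pi/2$. Every other index $i'$ has $\|\mathbf z_{i'}\|_2\le\sqrt2\gamma\le t_0$ and is inactive. Hence $\mathcal T(\mathbf a_i)=\mathbf b_i$.

Now fix $\mathbf x,\mathbf x'$, use primes for quantities at $\mathbf x'$, and put $\boldsymbol\Delta=\mathbf x-\mathbf x'$. Let $S$ be the set of indices active at either point, so $|S|\le2s$. If $S$ is empty, (a) and (b) hold with $\mathbf W=\mathbf I$. Otherwise, for $i\in S$ write

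$$(\mathbf G(\psi_i)-\mathbf I)\mathbf z_i-(\mathbf G(\psi_i')-\mathbf I)\mathbf z_i'=(\mathbf G_i-\mathbf I)(\mathbf z_i-\mathbf z_i')+\mathbf e_i .$$

If $\|\mathbf z_i'\|_2\le\|\mathbf z_i\|_2$, take $\mathbf G_i=\mathbf G(\psi_i)$ and $\mathbf e_i=(\mathbf G(\psi_i)-\mathbf G(\psi_i'))\mathbf z_i'$. If not, take $\mathbf G_i=\mathbf G(\psi_i')$ and $\mathbf e_i=(\mathbf G(\psi_i)-\mathbf G(\psi_i'))\mathbf z_i$. In both cases

$$\|\mathbf e_i\|_2\le\zeta_i|\psi_i-\psi_i'|,\qquad\zeta_i=\min\{\|\mathbf z_i\|_2,\|\mathbf z_i'\|_2\}.$$

The function $\psi$ is $\beta$-Lipschitz in $\log t$, and $\min\{a,b\}|\log(a/b)|\le|a-b|$ for $a,b>0$. So whenever $\zeta_i>0$,

$$\|\mathbf e_i\|_2\le\beta\|\mathbf z_i-\mathbf z_i'\|_2+\beta\zeta_i\Big|\log\frac{\rho(\mathbf x)}{\rho(\mathbf x')}\Big| ,$$

and $\mathbf e_i=\mathbf 0$ otherwise. By (3), $(\sum_{i\in S}\zeta_i^2)^{1/2}\le\sqrt2\min\{\rho(\mathbf x),\rho(\mathbf x')\}$. The stacked vector $\mathbf e$ thus obeys

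$$\|\mathbf e\|_2\le\sqrt2\beta\rho(\boldsymbol\Delta)+\sqrt2\beta|\rho(\mathbf x)-\rho(\mathbf x')|\le3\beta\rho(\boldsymbol\Delta). \tag{4}$$

With $\mathbf V=\mathbf V_S$ and $\mathbf G=\operatorname{diag}(\mathbf G_i)_{i\in S}$ we have

$$\mathcal T(\mathbf x)-\mathcal T(\mathbf x')=\boldsymbol\Delta+\mathbf V\big[(\mathbf G-\mathbf I)\mathbf V^*\boldsymbol\Delta+\mathbf e\big]. \tag{5}$$

All angles lie in $[0,\pi/2]$, so $\|\mathbf G-\mathbf I\|\le\sqrt2$ and $\mathbf G+\mathbf G^*\succeq0$.

For (a), let $\mathbf V_0=\mathbf V(\mathbf V^*\mathbf V)^{-1/2}$. It has orthonormal columns and $\|\mathbf V-\mathbf V_0\|\le\beta$. The matrix $\mathbf W=\mathbf I+\mathbf V_0(\mathbf G-\mathbf I)\mathbf V_0^*$ is unitary, and $\mathbf W+\mathbf W^*\succeq0$. By (3)–(5),

$$\|\mathcal T(\mathbf x)-\mathcal T(\mathbf x')-\mathbf W\boldsymbol\Delta\|_2\le\big(\sqrt2(\sqrt2+1)\beta+6\beta\big)\|\boldsymbol\Delta\|_2\le\delta\|\boldsymbol\Delta\|_2 .$$

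For (b), the bracket in (5) has at most $4s$ entries and $\ell_2$ norm at most $(2+3\beta)\rho(\boldsymbol\Delta)\le3\rho(\boldsymbol\Delta)$. By (3), its image under $\mathbf F\mathbf V$ has $\ell_\infty$ norm at most

$$\frac\gamma\alpha\cdot\sqrt{4s}\cdot3\sqrt{2s}\,\alpha\|\boldsymbol\Delta\|_1\le3\beta\|\boldsymbol\Delta\|_1\le\delta\|\boldsymbol\Delta\|_1. \qquad ∎$$

### B. Spectra That Are Hard to Sample

We next construct the vectors $\mathbf b_i$. For an integer $r$, let $\omega=1$ in the non-adaptive case and $\omega=\log r$ in the adaptive case, and put

$$d=\Big\lfloor\frac nr\Big\rfloor,\qquad h=\frac{\gamma^2}5\min\{r\log n,\ d\omega\},\qquad t=\Big\lfloor\frac h{8\omega}\Big\rfloor,\qquad m=\Big\lfloor\frac{\delta rt}4\Big\rfloor . \tag{6}$$

**Lemma 6:** Let $\delta,\gamma\in(0,1)$ and $\max\{20/\gamma^2,4^{1/\gamma},4/\delta\}\le r\le\sqrt n$, with $n$ sufficiently large in terms of $\delta$ and $\gamma$. There is a set $\mathcal B$ of unit vectors with $e^h/2\le|\mathcal B|\le e^h$ such that:

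(i) Distinct elements have inner product of modulus at most $\gamma$. Each $\mathbf b\in\mathcal B$ has $\|\mathbf F\mathbf b\|_\infty\le2\sqrt r$ and $\|\mathbf b\|_\infty\le4\sqrt{(\log n)/n}$.

(ii) For every deterministic scheme of the given type that takes at most $m$ noiseless Fourier samples of $\mathbf b$, there is a list of at most $e^{h/4}$ sample sequences that contains the sequence of at least $(1-3\delta/4)|\mathcal B|$ elements $\mathbf b\in\mathcal B$.

*Proof:* For large $n$ we have $h\ge4\log n$ and $t\ge1$. Also $t\le d$, so $m\le n/2$.

Let $\mathbf Z\in\{0,\pm1\}^n$ have independent uniform signs on a random support of size $d$. In the non-adaptive case the support is uniform among $r$ fixed disjoint sets. In the adaptive case it is uniform among all sets of size $d$. The vector $\mathbf b=\sqrt{n/d}\,\mathbf F^{-1}\mathbf Z$ has unit norm and $\|\mathbf F\mathbf b\|_\infty\le2\sqrt r$.

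Draw $M=\lfloor e^h\rfloor$ independent copies. Each of the following events has probability tending to 1.

- *All pairwise inner products have modulus at most $\gamma$.* The inner product of two copies is $\mathbf Z^T\mathbf Z'/d$. In the non-adaptive case its modulus exceeds $\gamma$ with probability at most $2e^{-\gamma^2d/2}$, by Hoeffding's inequality. In the adaptive case the supports share more than $\gamma d$ points with probability at most $2^dr^{-\gamma d}\le r^{-\gamma d/2}$. In both cases the union bound is at most $2e^{2h-\gamma^2d\omega/2}\le2e^{-\gamma^2d/10}$.

- *At most $M/n$ copies have $\|\mathbf b\|_\infty>4\sqrt{(\log n)/n}$.* Hoeffding's inequality for real and imaginary parts gives $\mathbb P(|b_l|>u)\le4e^{-nu^2/4}$ for each coordinate. A copy thus violates the bound with probability at most $4n^{-3}$, and Markov's inequality applies.

- *For every $\Omega\subseteq\{1,\dots,n\}$ and $\mathbf p\in\{0,\pm1\}^\Omega$, the fraction of copies with $\mathbf Z_\Omega=\mathbf p$ is at least $\mathbb P(\mathbf Z_\Omega=\mathbf p)-\sqrt{n/M}$.* There are $4^n$ pairs $(\Omega,\mathbf p)$, and each fails with probability at most $e^{-2n}$.

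Fix an outcome in all three events, and obtain $\mathcal B$ by deleting the copies that violate the $\ell_\infty$ bound. This gives (i) and the bounds on $|\mathcal B|$.

For (ii), we may assume that the scheme reads exactly $m$ distinct entries of $\mathbf Z$. Run it on a fresh copy of $\mathbf Z$. In the non-adaptive case each answer is non-zero with probability at most $1/r$. In the adaptive case this probability, given the past, is at most $d/(n-m)\le2/r$.

Call an answer sequence *light* if it has positive probability and at most $t$ non-zero terms. By Markov's inequality, the sequence is light with probability at least $1-2m/(rt)\ge1-\delta/2$.

In the non-adaptive case a light sequence is determined by the support and at most $t$ signs, so there are at most $r2^t\le e^{h/4}$ of them. In the adaptive case, since $m\le rt$, their number is at most

$$2^t\sum_{i\le t}\binom{rt}i\le(2er)^t\le r^{2t}\le e^{h/4}.$$

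Distinct answer sequences correspond to disjoint events of the form $\{\mathbf Z_\Omega=\mathbf p\}$. The number of elements of $\mathcal B$ with a light sequence is therefore at least

$$\Big(1-\frac\delta2-e^{h/4}\sqrt{n/M}-\frac1n\Big)M .$$

Since $h\ge4\log n$, this is at least $(1-3\delta/4)|\mathcal B|$ for large $n$. ∎

### C. Proof of Theorem 1

Take $\gamma$ from Lemma 5, and let $q$ be the least power of two with $q\ge4/\gamma^2$. Put

$$r=\Big\lfloor\frac{\min\{k,\sqrt n\}}{2q}\Big\rfloor,\qquad\alpha=(rq)^{-1/2}.$$

If $k_0$ and $n_0$ are large, Lemma 6 applies and gives $\mathcal B=\{\mathbf b_i\}$.

We now choose the sparse vectors. Take $n'=\lfloor n/(2q)\rfloor$ disjoint intervals of $2q$ coordinates, called slots. The fraction of $r$-sets of slots that meet a given $r$-set in more than $\gamma r$ slots is at most $2^r(r/n')^{\gamma r}$. Since $n'/r\ge\sqrt n/2$, for large $n$ a greedy choice yields at least

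$$2^{-r}(n'/r)^{\gamma r}\ge n^{\gamma r/3}\ge e^h$$

sets whose pairwise intersections have size at most $\gamma r$. Assign a different one to each $\mathbf b_i$.

The Rudin–Shapiro construction [14] gives $\mathbf g\in\{\pm q^{-1/2}\}^q$ with $|\sum_lg_lz^l|\le\sqrt2$ for all $|z|=1$. Let $\mathbf a_i'$ carry $\mathbf g/\sqrt r$ on the first half of each slot assigned to $\mathbf b_i$, and let $\mathbf a_i''$ carry it on each second half. These two vectors are orthonormal. Choose a unit vector $\mathbf a_i\perp\mathbf b_i$ in their span.

Then $\mathbf a_i\in\Sigma_k$ and $\|\mathbf a_i\|_\infty\le\alpha$. It has energy $1/r$ in each of its slots, so $|\mathbf a_i^*\mathbf a_{i'}|\le\gamma$ for $i\ne i'$. By the triangle inequality and Lemma 6(i),

$$\max\{\|\mathbf F\mathbf a_i\|_\infty,\|\mathbf F\mathbf b_i\|_\infty\}\le2\sqrt r\le\gamma/\alpha .$$

For large $n$ we also have $\|\mathbf b_i\|_\infty\le\gamma n^{-1/4}\le\alpha$. As $\|\mathbf a_i\|_1\le\sqrt{2qr}\le n^{1/4}$, this gives $|\mathbf a_i^*\mathbf b_{i'}|\le\gamma$. Lemma 5 now provides a map with Property 1, (a), (b) and $\mathcal T(\mathbf a_i)=\mathbf b_i$.

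It remains to prove (c). Suppose a point $\hat{\mathbf x}$ is at squared distance less than $1-\delta$ from $J$ of the $\mathbf a_i$, and let $\bar{\mathbf a}$ be their mean. The mean minimizes the average squared distance, so

$$1-\delta>1-\|\bar{\mathbf a}\|_2^2\ge1-1/J-\gamma .$$

Hence $J<2/\delta$. By Lemma 6(ii), a deterministic noiseless scheme with at most $m$ samples attains distortion below $1-\delta$ on at most

$$\frac{3\delta}4|\mathcal B|+\frac2\delta e^{h/4}\le\delta|\mathcal B|$$

of the $\mathbf a_i$. A general scheme becomes a deterministic noiseless one once its internal randomness and the noise values are fixed. Averaging over these shows that its success probability is at most $\delta$ for some $\mathbf a_i$.

Finally, (6) shows that $m$ is at least a positive constant, depending on $\delta$, times $\min\{r^2\log n/\omega,\ n\}$. If $k\le\sqrt n$, then $k/(4q)\le r\le k$. If $k>\sqrt n$, then $r^2\log n/\omega\ge r^2\ge n/(4q)^2$. In both cases $m\ge c\,m_\star$. ∎

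## IV. Decoders and Proofs of the Achievability Results

### A. Weighted Covering-Based Decoder

Like the decoder of [1], ours starts from a finite covering $\mathcal H\subset\mathbb C^N$ of the possible images. It keeps a probability distribution on $\mathcal H$ and updates it by the exponentiated gradient rule [15]. The resulting non-adaptive rate is of the known coherence-times-entropy type [7]–[9].

The adaptive saving comes from sampling the few frequencies of large variance more often, which permits a larger step at all the others. A logarithmic saving of a similar kind is known for exact learning with membership queries [16].

Fix $L>0$, $\epsilon\in(0,1)$, $R\ge\max\{e,2\sigma^2/\epsilon\}$ and $\ell\in[1,\log R]$, and put

$$\lambda=\frac{\epsilon\ell}{8(1+L^2)R^2}.$$

Let $\pi_1$ be uniform on $\mathcal H$. Step $t$ is as follows.

1. Compute $\bar{\mathbf u}_t=\mathbb E_{\mathbf u\sim\pi_t}\mathbf u$ and $v_t(j)=\mathbb E_{\mathbf u\sim\pi_t}|(\mathbf u-\bar{\mathbf u}_t)[j]|^2$.
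2. Put $\omega_t(j)=\ell$ if $v_t(j)>R$, and $\omega_t(j)=1$ otherwise. Let $\bar\omega_t=\frac1N\sum_j\omega_t(j)$. Draw $j_t=j$ with probability $\omega_t(j)/(N\bar\omega_t)$, and put $\lambda_t=\lambda\bar\omega_t/\omega_t(j_t)$.
3. Observe $y_t$ and let $\tilde y_t$ be its projection onto the disc $|z|\le R$. Put
$$r_t=\tilde y_t-\bar{\mathbf u}_t[j_t],\qquad g_t(\mathbf u)=\lambda_t\operatorname{Re}\big(\overline{r_t}\,(\mathbf u-\bar{\mathbf u}_t)[j_t]\big),\qquad\pi_{t+1}\propto\pi_te^{g_t}.$$

The output is $\bar{\mathbf u}=\frac1m\sum_{t\le m}\bar{\mathbf u}_t$. For $\ell=1$ the rows are independent and uniform, so the scheme is non-adaptive.

**Lemma 7:** Let $y_t=\mathbf w[j_t]+n_t$ and $h\ge\max\{1,\log|\mathcal H|\}$. Suppose every $\mathbf u\in\mathcal H\cup\{\mathbf w\}$ has $\|\mathbf u\|_2\le L$ and $\|\mathbf F\mathbf u\|_\infty\le R/2$. Put $C_1=4L+8L^2+2\sigma^2$ and $m=\lceil2h/(\epsilon\lambda)\rceil$. Then, with probability at least $1-2C_1\ell/(\epsilon h)$,

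$$\|\bar{\mathbf u}-\mathbf w\|_2^2\le\min_{\mathbf u\in\mathcal H}\|\mathbf u-\mathbf w\|_2^2+(C_1+2)\epsilon .$$

*Proof:* The average of $v_t(j)$ over $j$ is at most $L^2$, so $\bar\omega_t\le1+\ell L^2/R\le1+L^2$. Writing $\omega=\omega_t(j_t)$ and using $|r_t|\le2R$, we get

$$\lambda_t\le\frac{\epsilon\ell}{8R^2\omega},\qquad\max\{|g_t(\mathbf u)|,\ \lambda_t|r_t|^2\}\le\frac{\epsilon\ell}{2\omega}. \tag{7}$$

Since $\mathbb E_{\pi_t}g_t=0$ and $e^g\le1+g+\frac12g^2e^{|g|}$,

$$\log\mathbb E_{\pi_t}e^{g_t}\le\lambda_t|r_t|^2\cdot\Big[\tfrac12\lambda_tv_t(j_t)e^{\epsilon\ell/(2\omega)}\Big].$$

If $v_t(j_t)>R$, then $\omega=\ell$, and $v_t(j_t)\le R^2$ bounds the bracket by $\epsilon e^{1/2}/16$. Otherwise $\omega=1$, and the bracket is at most $\epsilon\ell\sqrt R/(16R)$. In both cases it is at most $\epsilon$.

Let $\mathbf u\in\mathcal H$ be closest to $\mathbf w$, and put $X_t=g_t(\mathbf u)-\epsilon\lambda_t|r_t|^2$. We have shown that $\log\pi_{t+1}(\mathbf u)-\log\pi_t(\mathbf u)\ge X_t$. Summing gives

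$$\sum_{t\le m}X_t\le h . \tag{8}$$

Let $\mathbb E_t$ denote expectation given the steps before $t$. Define $\mathbf w'$ by letting $\mathbf w'[j]$ be the mean of a projected sample at row $j$. The projection moves a sample only if $|n_t|>R/2$, and then by at most $|n_t|$. Hence $\|\mathbf w'-\mathbf w\|_2\le2\sigma^2/R\le\epsilon$. Also $|r_t|\le|y_t-\bar{\mathbf u}_t[j_t]|$, because $\bar{\mathbf u}_t[j_t]$ lies in the disc.

For each row, its probability times its step size equals $\lambda/N$. Parseval's identity therefore gives

$$\mathbb E_tg_t(\mathbf u)=\lambda\operatorname{Re}(\mathbf u-\bar{\mathbf u}_t)^*(\mathbf w'-\bar{\mathbf u}_t),\qquad\mathbb E_t\lambda_t|r_t|^2\le\lambda(4L^2+\sigma^2).$$

Using $2\operatorname{Re}(\mathbf u-\bar{\mathbf u}_t)^*(\mathbf w-\bar{\mathbf u}_t)\ge\|\mathbf w-\bar{\mathbf u}_t\|_2^2-\|\mathbf w-\mathbf u\|_2^2$, we obtain

$$\mathbb E_tX_t\ge\frac\lambda2\big(\|\mathbf w-\bar{\mathbf u}_t\|_2^2-\|\mathbf w-\mathbf u\|_2^2-C_1\epsilon\big). \tag{9}$$

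By (7), $|X_t|\le\ell$. The inequality $2|ab|\le|a|^2+|b|^2$ gives

$$\mathbb E_t|X_t|\le\lambda\big(2L^2+\tfrac32(4L^2+\sigma^2)\big)\le C_1\lambda .$$

The martingale $\sum_{t\le m}(X_t-\mathbb E_tX_t)$ thus has variance at most $C_1\ell\lambda m$. By Chebyshev's inequality it is at least $-\epsilon\lambda m/2$, except with probability at most $4C_1\ell/(\epsilon^2\lambda m)\le2C_1\ell/(\epsilon h)$.

On this event (8) gives $\sum_t\mathbb E_tX_t\le\epsilon\lambda m$. The lemma follows from (9) and convexity of the squared norm. ∎

### B. Proof of Theorem 2

Put $\mathbf w=\mathcal T(\mathbf x,\boldsymbol\theta)$. By Property 4, the assignment $\mathcal T(\mathbf x,\boldsymbol\theta)\mapsto\mathbf x$ is well defined and $\tau^{-1/2}$-Lipschitz. Kirszbraun's theorem [17] states that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Applying the extension to an estimate $\bar{\mathbf u}$, it suffices to achieve $\|\bar{\mathbf u}-\mathbf w\|_2^2<\tau D$.

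If $m_\star=n$, sample every row $C$ times for a constant integer $C>\sigma^2/(\tau D)$, average, and invert $\mathbf F$. The squared error tends to $\sigma^2/C<\tau D$ in probability.

Otherwise, let $Q\subset\Sigma_k$ be an $\epsilon$-net with $|Q|\le\binom nk(3/\epsilon)^{2k}$, and let $\Lambda\subset\Theta$ be a $\sqrt\xi$-net of constant size. Take

$$\mathcal H=\mathcal T(Q\times\Lambda),\qquad L^2=B(1+\mu),\qquad R=\max\{2K,\ 2\sigma^2/\epsilon,\ e\}\sqrt k .$$

By Property 1, $\mathcal T(\mathbf 0,\boldsymbol\theta)=\mathbf 0$. Properties 2 and 5 then give the norm bounds required in Lemma 7, and we may take $h=C_2k\log n$ for a constant $C_2$.

By Properties 2 and 3, some element of $\mathcal H$ lies within $\sqrt\eta+L\epsilon$ of $\mathbf w$. Choose $\epsilon$ so that $(\sqrt\eta+L\epsilon)^2+(C_1+2)\epsilon<\tau D$. Lemma 7 then gives the required estimate from

$$m=O(R^2h/\ell)=O(k^2\log n/\ell)$$

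samples, with failure probability $O(\ell/h)=O(1/\log n)$. Take $\ell=1$ for the non-adaptive scheme and $\ell=\log R\ge\frac12\log k$ for the adaptive one. ∎

### C. Proof of Theorem 3

We estimate the correlations of $\mathbf w=\mathcal T(\mathbf x,\boldsymbol\theta)$ with the columns of the linear model by medians of means. Medians are used in a similar way in sparse Fourier algorithms [18].

Let $\Lambda$ and $L$ be as above. For $\boldsymbol\vartheta\in\Lambda$ put $\mathbf c_{\boldsymbol\vartheta}=\mathbf U_{\boldsymbol\vartheta}^*\mathbf w$. For a uniform row $j_t$, the variable $\overline{(\mathbf F\mathbf U_{\boldsymbol\vartheta})_{j_t,l}}\,y_t$ has mean $(\mathbf c_{\boldsymbol\vartheta})_l$ and second absolute moment at most $v=K^2(L^2+\sigma^2)$.

Fix $\epsilon>0$ and take $2p-1$ groups of $b$ samples, where

$$p=\lceil\log(n/k)\rceil,\qquad b=\lceil12e^2vk/\epsilon^2\rceil .$$

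This is $O(k\log(n/k))$ samples, and $p\ge2$ for large $n$. Estimate the real and imaginary part of each coordinate of each $\mathbf c_{\boldsymbol\vartheta}$ by the median of the group averages, and call the result $\hat{\mathbf c}_{\boldsymbol\vartheta}$.

Let $E$ be any one of these $2n|\Lambda|$ real errors. If $E^2>u$, then at least $p$ groups have squared error above $u$. Chebyshev's inequality and independence give $\mathbb P(E^2>u)\le(4v/(bu))^p$. With $u_0=4e^2v/b$,

$$\mathbb E(E^2-u_0)_+\le\frac{e^{-2p}u_0}{p-1}\le u_0(k/n)^2 .$$

By Markov's inequality, the sum of $(E^2-u_0)_+$ over all errors is at most $ku_0$, except with probability at most $2|\Lambda|k/n\to0$. On this event, any $k$ coordinates of any $\hat{\mathbf c}_{\boldsymbol\vartheta}-\mathbf c_{\boldsymbol\vartheta}$ have squared norm at most $3ku_0\le\epsilon^2$.

A *test* is a choice of $\mathbf z,\mathbf z'\in\Sigma_k$ and $\boldsymbol\vartheta,\boldsymbol\vartheta'\in\Lambda$. To it we associate

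$$\mathbf u=\mathbf U_{\boldsymbol\vartheta}\mathbf z-\mathbf U_{\boldsymbol\vartheta'}\mathbf z',\qquad\chi=\mathbf z^*\hat{\mathbf c}_{\boldsymbol\vartheta}-\mathbf z'^*\hat{\mathbf c}_{\boldsymbol\vartheta'} .$$

On the event above, every test has $|\chi-\mathbf u^*\mathbf w|\le2\epsilon$. The decoder outputs any $(\hat{\mathbf x},\hat{\boldsymbol\theta})\in\Sigma_k\times\Lambda$ such that

$$|\chi-\mathbf u^*\mathcal T(\hat{\mathbf x},\hat{\boldsymbol\theta})|\le\sqrt\eta\,\|\mathbf u\|_2+2\epsilon\quad\text{for every test}, \tag{10}$$

and outputs zero if there is none. By Property 3, the pair $(\mathbf x,\tilde{\boldsymbol\theta})$ satisfies (10), where $\tilde{\boldsymbol\theta}\in\Lambda$ is nearest to $\boldsymbol\theta$.

Apply (10) to both pairs with the test for which $\mathbf u=\mathbf U_{\tilde{\boldsymbol\theta}}\mathbf x-\mathbf U_{\hat{\boldsymbol\theta}}\hat{\mathbf x}$. By Property 6, $\Gamma=\max\{\|\mathbf u\|_2,\|\mathbf x-\hat{\mathbf x}\|_2\}$ satisfies

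$$\tau_0\Gamma^2\le2\sqrt\eta\,\Gamma+4\epsilon .$$

Since $D>4\eta/\tau_0^2$, a sufficiently small $\epsilon$ forces $\Gamma^2<D$. ∎

### D. Proof of Corollary 4

Let $\nu<1+\tau$. Expanding (2) and using Property 4 gives

$$2\operatorname{Re}(\mathbf x-\mathbf x')^*\big(\mathcal T(\mathbf x)-\mathcal T(\mathbf x')\big)\ge(1+\tau-\nu)\|\mathbf x-\mathbf x'\|_2^2 .$$

This is Property 6 with $\mathbf U=\mathbf I$, so Theorem 3 applies with $\eta=0$.

Let $\nu>1+\tau$. The upper bound is Theorem 2. For the lower bound, multiply the map of Theorem 1 by $a=\sqrt\tau/(1-\delta)$, which preserves part (c).

The new map has Property 4 with constant $\tau$. Its Lipschitz constant and its constant in Property 5 are at most $a(1+\delta)$. Since $\mathbf W+\mathbf W^*\succeq0$, we have $\|a\mathbf W-\mathbf I\|^2\le1+a^2$, so (2) holds with constant $(\sqrt{1+a^2}+a\delta)^2$.

As $\delta\to0$, we have $a(1+\delta)\to\sqrt\tau\le1$, and the last constant tends to $1+\tau$. For a sufficiently small $\delta\le1-D$, the map therefore belongs to the class and needs more than $c\,m_\star$ samples. ∎

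## V. Conclusions

We have determined, up to constants, the worst-case number of Fourier samples for the incoherent maps in the model of [1]. Non-linearity does not change the order of the Gaussian bound. With Fourier samples it can cost a factor of order $k$, even for nearly isometric maps with nearly optimal incoherence, and adaptivity recovers only a factor $\log k$. The Gaussian rate survives for aligned maps, and in the class of Corollary 4 the transition occurs at $\nu=1+\tau$.

The hard maps are worst-case constructions that depend on $n$ and $k$, and the constants in Theorem 1 deteriorate rapidly as $\delta\to0$. We do not claim that such maps arise in a scanner. They show that a Fourier guarantee at the Gaussian rate must use more than Lipschitz bounds and incoherence. Our decoders, like that of [1], are not computationally efficient. Efficient decoding under Property 6 and the boundary case $\nu=1+\tau$ are not settled here.
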